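# The Price of Sequentiality in Projection Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant showed that attribute-efficient learnability is preserved when concepts are combined into a flat projective disjunction, and raised the corresponding question for decision lists. We answer it for arbitrary learnable leaves. Suppose that a list has $m$ rules in $t$ levels of priority, and that each leaf can be learned with $O(k\log n)$ mistakes. For fixed $t$ we learn the list in polynomial time with $O((mk\log 2k)^t\log n)$ mistakes. If one-way functions exist, the exponent $t$ is optimal for every $t$. If exponentially secure pseudorandom functions exist, there is a learnable class of leaves for which every polynomial time algorithm makes $n^{\Omega(1)}$ mistakes on lists with only polylogarithmically many relevant variables. Sequential composition therefore always preserves attribute-efficiency in Valiant's weak sense, and under standard assumptions it does not preserve the strong sense.

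**Keywords:** computational learning, attribute-efficient learning, decision lists, projection learning, pseudorandom functions

## 1. Introduction

Much practical knowledge takes the form of defaults and exceptions. A rule applies in some context unless a rule of higher priority overrides it, and that rule may be overridden in turn. Such a system is easy to describe and to execute. A learner, however, is not told which rule produced each label. Even if it could master each rule from a few examples, it has to find out which examples belong to which rule.

This difficulty matters most when there are far more attributes than examples. Littlestone (1988) showed that a disjunction of $k$ out of $n$ variables can be learned with $O(k\log n)$ mistakes. Valiant (1999) proved a composition theorem for such *attribute-efficient* algorithms. If a concept is covered by a few contexts drawn from a large known set, and is attribute-efficiently learnable in each, then it is attribute-efficiently learnable as a whole. The theorem applies to any learner for the individual contexts, but it requires the rules never to conflict.

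Valiant also defined the sequential version, a decision list whose leaves come from an arbitrary class (cf. Bshouty, Tamon, & Wilson, 1996), and left two matters open. One is whether these lists are attribute-efficiently learnable in a *weak* sense, which allows exponential dependence on their length. The other is whether sequential structures present a fundamental impediment to attribute-efficiency in the *strong*, polynomial sense. That possibility was his reason for advocating flat representations.

Subsequent work has concentrated on the lists of Rivest (1987), whose leaves are constants and whose attribute-efficient learnability was first asked about by Blum (1992). Bounds exponential in the number of alternations are due to Dhagat and Hellerstein (1994), Valiant (1999), and Nevo and El-Yaniv (2002). Tradeoffs between time and mistakes, obtained from polynomial threshold functions, are due to Klivans and Servedio (2006), Servedio, Tan and Thaler (2012), and Podolskii and Proskurin (2022). The accompanying lower bounds, beginning with Beigel (1994), restrict only that form of hypothesis. In another direction, Decatur, Goldreich and Ron (1999) and Servedio (2000) used cryptography to construct classes for which efficient learners need many more examples than unrestricted ones. Those separations do not concern composition, where the hard concept must be assembled from a few easy ones.

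We settle both of Valiant's questions at the generality of his composition theorem. The governing parameter is the number $t$ of levels of priority, with $t=1$ being his case. We give a polynomial time algorithm that pays one factor of about $mk$ per level and only a single factor of $\log n$ in all (Theorem 4.1). Assuming one-way functions, no polynomial time algorithm achieves a smaller exponent, whatever its hypotheses and whatever the degree of its running time (Theorem 6.1). Under an exponential security assumption the loss for deep lists becomes stretched exponential (Theorem 7.1). The impediment is purely computational, since with unlimited time the exponent is one at every depth.

Both lower bounds rest on one idea. A secret key determines the labels, through a pseudorandom function, and it also determines the conditions of the list. We arrange that any modest number of examples decided by the *same rule* give away the key. Each leaf is then easy to learn. The list as a whole computes the pseudorandom function, so the learner cannot collect such a set of examples. Arranging for enough examples to reveal a key is a device of Decatur et al. and of Servedio. Here the key is carried only by the way the list partitions the examples.

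The leaf classes in our lower bounds are constructed for the purpose. We prove no lower bound for lists with constant leaves.

## 2. Concept classes

Let $X_n=\{0,1\}^n$, and let $C$ be a class of Boolean functions on these domains. A variable is *relevant* to a function if the function depends on it. A *projection set* $R$ is a known set of $r$ Boolean functions on $X_n$, each computable in polynomial time. Our lower bounds use only the set $R_1$ of the $2n$ single-variable projections $x_j=0$ and $x_j=1$. Logarithms are to base two.

A *list over* $(C,R)$ is a sequence of *rules* $(\rho_1,c_1),\ldots,(\rho_m,c_m)$, with conditions $\rho_i\in R$ and *leaves* $c_i\in C$. It computes

$$c=\rho_1c_1\vee\bar\rho_1\rho_2c_2\vee\cdots\vee\bar\rho_1\cdots\bar\rho_{m-1}\rho_mc_m .$$

Rule $i$ *applies* to $x$ if $\rho_i(x)=1$.

As in Valiant (1999), the examples may be confined to a subdomain $X'\subseteq X_n$. The list has *depth* at most $t$ on $X'$ if its rules can be cut into $t$ consecutive *tiers* with the following property. For each $x\in X'$, consider the first tier in which some rule applies to $x$. Then every rule $i$ of that tier that applies to $x$ has $c_i(x)=c(x)$.

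Thus order matters only between tiers. Every list has depth at most $m$, and the lists of depth one are Valiant's projective disjunctions.

## 3. Mistake-bounded learning

An online learner receives examples one at a time, predicts each label, and is then told it. It runs in *polynomial time* if its work on each example is polynomial in $n$, $r$ and the number of examples seen. It may be given upper bounds on the parameters of the target. Our algorithms are deterministic, while our lower bounds also hold for randomized learners.

Call $C$ *easy* if one deterministic polynomial time algorithm makes at most $k+2\log n$ mistakes on every member of $C$ with $k$ relevant variables. This is a stronger guarantee than Winnow gives for disjunctions.

The learner for a leaf will receive false labels whenever its rule is overridden. We first make it tolerate some of them. The method of splitting a learner into weighted copies is known (Cesa-Bianchi, Freund, Helmbold, & Warmuth, 1996; Auer & Long, 1999). We truncate and restart it to keep the number of copies polynomial.

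**Lemma 3.1.** *Let $A$ be a deterministic online algorithm, and let $M,b\ge0$ be integers. There is an algorithm $A^*$, holding at most $\binom{M+b}{b}$ copies of $A$, with the following property. If $A$ has mistake bound $M$ for $c$, and at most $f$ of the supplied labels differ from $c$, then $A^*$ mispredicts at most*

$$B\left(1+\frac{f}{b+1}\right)$$

*of the supplied labels, where $B=5(M+b)+1$.*

**Proof:** The algorithm works in phases. A phase begins with one fresh copy of $A$, of weight one. Predictions are made by weighted majority, and nothing changes after a correct prediction.

After an error, each copy that predicted wrongly is replaced by two copies, each with a quarter of its weight. One is *updated* with the example and the other *skips* it. A copy is discarded once it has more than $M$ updates or more than $b$ skips. The phase ends when no copy is left.

Each error multiplies the total weight by at most $3/4$, and every surviving copy has weight at least $4^{-(M+b)}$. Since $(4/3)^5>4$, a phase contains at most $B$ errors.

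Follow the copy that, whenever it is split, is updated on true labels and skips false ones. It is updated only on correctly labelled examples that it mispredicts, and hence at most $M$ times. A phase therefore cannot end before it has seen $b+1$ false labels. This gives the error bound.

Finally, the histories of the current copies are words over {update, skip}, none a prefix of another. They extend to distinct words with exactly $M$ updates and $b$ skips. □

Whenever a simulated algorithm exceeds its time bound because it has received false labels, we stop that step and take its prediction to be zero.

## 4. An algorithm for sequential structures

We combine these learners by the update rule for specialists (Blum, 1997; see also Freund, Schapire, Singer, & Warmuth, 1997). There is one *expert* for each $\rho\in R$. It runs its own instance of $A^*$ and is *active* when $\rho(x)=1$. A further *default* expert is always active and always predicts zero.

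**Algorithm Z.**

> Give each of the $r+1$ experts weight one. For each example:
>
> 1. Predict by weighted majority of the active experts.
> 2. If the prediction is correct, change nothing.
> 3. Otherwise multiply the weight of each active expert by $3/2$ if it was right and by $1/2$ if it was wrong, and pass the labelled example to every active instance of $A^*$.

**Theorem 4.1.** *Let $\kappa\ge1$ be given, and let $A$ be a deterministic polynomial time algorithm. With $M=\lfloor\kappa\log n\rfloor$ and $b=\lfloor\log n/\log 2\kappa\rfloor$, Algorithm Z runs in polynomial time. On any list with $m$ rules and depth at most $t$, each of whose leaves $A$ learns with at most $\kappa\log n$ mistakes, it makes at most*

$$3\left(1+\frac{30\,m\kappa\log2\kappa}{t}\right)^{t}\log\bigl(2n(r+1)\bigr)$$

*mistakes.*

**Proof:** By the choice of $b$ we have $M/(b+1)\le\kappa\log2\kappa$. If $b=0$, each expert holds one copy of $A$. Otherwise it holds at most

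$$\binom{M+b}{b}\le\bigl(3(M/b+1)\bigr)^b\le(9\kappa\log2\kappa)^b\le(2\kappa)^{4b}\le n^4$$

copies. Hence the time is polynomial.

At a mistake, the active experts that are wrong weigh at least as much as those that are right. The total weight therefore never exceeds $r+1$. Put $L=\log(r+1)$. If an expert is active at $a$ of the mistakes of Z, and is itself wrong at $w$ of these, then $(3/2)^{a-w}2^{-w}\le r+1$. Since $(3/2)^2>2$, it follows that

$$a\le3w+2L.\tag{1}$$

Let tier $j$ have $m_j$ rules. Let $N_j$ count the mistakes of Z on examples to which some rule of the first $j$ tiers applies, with $N_0=0$.

Consider a rule $i$ in tier $j$. An example passed to the expert for $\rho_i$ has label $c_i(x)$ unless a rule of an earlier tier applies to it. That expert thus receives at most $N_{j-1}$ labels that are false for $c_i$. Lemma 3.1 and (1) give

$$N_j\le N_{j-1}+m_j\left(3B+\frac{3B}{b+1}N_{j-1}+2L\right).$$

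Put $\Lambda=3B/(b+1)$ and $H=b+1+L$. Since $\Lambda\ge3$, we have $\Lambda H\ge3B+2L$, and so

$$N_j+H\le(1+m_j\Lambda)(N_{j-1}+H).$$

By the arithmetic-geometric mean inequality, $N_t+H\le H(1+m\Lambda/t)^t$.

The default expert is active at every mistake and is wrong at no more than $N_t$ of them. By (1), the total number of mistakes is at most $3(N_t+H)$. It remains to note that $H\le\log(2n(r+1))$ and

$$\Lambda\le15\left(\frac{M}{b+1}+1\right)\le30\kappa\log2\kappa.\qquad\square$$

Taking $t=m$ answers the question about the weak sense.

**Corollary 4.2.** *If the leaves can be learned deterministically in polynomial time with $\kappa\log n$ mistakes, then lists of $m$ rules can be learned in polynomial time with $(31\kappa\log2\kappa)^m\cdot O(\log nr)$ mistakes.* □

For comparison, suppose that time is not restricted. For each of the $r^m$ sequences of conditions, run one copy of $A$ per rule on the examples that the rule decides. The correct sequence makes at most $mM$ mistakes. Weighted majority over all the sequences (Littlestone & Warmuth, 1994) then makes $O(m(M+\log r))$ mistakes, at any depth. The rest of the paper shows that polynomial time algorithms cannot approach this bound.

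## 5. Cells that reveal a key

Let $F_K(u)\in\{0,1\}$ be computable in polynomial time from $K,u\in\{0,1\}^\lambda$. Shorter arguments $u$ are padded with zeros. We say that $F$ is *secure against time* $S(\lambda)$ if every probabilistic oracle algorithm with that running time has advantage $o(1)$ in distinguishing $F_K$, for random $K$, from a random function.

If one-way functions exist, then some $F$ is secure against every polynomial time bound (Håstad, Impagliazzo, Levin, & Luby, 1999; Goldreich, Goldwasser, & Micali, 1986). We call $F$ *exponentially secure* if it is secure against time $2^{\delta\lambda}$ for some $\delta>0$. The construction of Goldreich et al. gives such an $F$ from any length-doubling generator against which circuits of size $2^{\Omega(\lambda)}$ have advantage $2^{-\Omega(\lambda)}$.

A *scheme* is a set of self-delimiting strings $\pi$, called *admissible*. Admissibility need not be efficiently decidable. Each $\pi$ specifies positive integers $n,\lambda,\ell,m,s,M$ with

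$$\ell\le\lambda\le n,\qquad m\le n,\qquad M\le|\pi|,\qquad|\pi|+\ell+s\le n.$$

It also specifies Boolean *tests* $\tau_1,\ldots,\tau_s$ on the set of *points* $U=\{0,1\}^\ell$. For each key $K\in\{0,1\}^\lambda$ it specifies a sequence of $m$ of these tests, and disjoint *cells* $\Gamma_1(K),\ldots,\Gamma_m(K)\subseteq U$. We require the following, with one polynomial bound for the whole scheme.

(a) Every point of $\Gamma_i(K)$ satisfies the $i$th test in the sequence for $K$, and no earlier one.

(b) The tests, and membership in the cells, are computable in time polynomial in $n$.

(c) Given $\pi$ and any $M$ distinct points, a deterministic algorithm lists at most $n$ keys in time polynomial in $n$. The list includes every key that has all $M$ points in one cell.

The *leaf class* of a scheme consists of the following functions on $X_n$, for admissible $\pi$:

$$c_{\pi,K,i}(x)=1\iff x\text{ begins with }\pi u\text{ for some }u\in\Gamma_i(K)\text{ with }F_K(u)=1.$$

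**Lemma 5.1.** *The leaf class of any scheme is easy.*

**Proof:** At first the learner predicts one only if $x$ begins with a prefix $\pi u$ already seen in a positive example. Each mistake supplies a new point of the target's cell, and the first also supplies $\pi$.

After $M$ mistakes the learner applies (c). This leaves at most $nm\le n^2$ candidates $c_{\pi,K,i}$, including the target. From then on it predicts by majority of the candidates that have not been contradicted. This costs at most $2\log n$ further mistakes, and takes polynomial time by (b).

If the target is identically zero there are no mistakes. Otherwise its first $|\pi|\ge M$ variables are all relevant, so $M\le k$. □

Encode a point $u$ as the example

$$x_\pi(u)=\bigl(\pi,\ u,\ \tau_1(u),\ldots,\tau_s(u),\ 0,\ldots,0\bigr)\in X_n,$$

and let $X_\pi$ be the set of these examples. The encoding does not depend on the key.

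Let $L_{\pi,K}$ be the list whose $i$th leaf is $c_{\pi,K,i}$, and whose $i$th condition says that the variable holding the $i$th test for $K$ equals one. Its conditions lie in $R_1$. Each leaf has at most $|\pi|+\ell$ relevant variables, and the whole list has at most $|\pi|+\ell+m$. By (a),

$$L_{\pi,K}(x_\pi(u))=F_K(u)\quad\text{whenever }u\text{ lies in a cell of }K.\tag{2}$$

**Lemma 5.2.** *For each scheme and each polynomial time learner there is a constant $c$ for which the following holds. Suppose that, for $\lambda$ in an infinite set, we can compute the parameters and an integer $T\le n$, and sample a string $\pi$, in time $O(n)$. Suppose also that:*

*(i) $T\to\infty$ and $T^2=o(|U|)$;*

*(ii) for a uniform key $K$ and independent uniform points $u_1,\ldots,u_T$, with probability $1-o(1)$ the string $\pi$ is admissible and every $u_j$ lies in a cell of $K$;*

*(iii) $F$ is secure against time $n^c$.*

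*Then for every large $\lambda$ in the set there are an admissible $\pi$, a key $K$, and a sequence in $X_\pi$ labelled by $L_{\pi,K}$, on which the learner makes at least $T/4$ mistakes in expectation.*

**Proof:** Given an oracle $G$, sample $\pi$ and $u_1,\ldots,u_T$. Run the learner on the examples $x_\pi(u_j)$ with labels $G(u_j)$, stopping every computation at its time bound. Accept if the learner makes at least $T/3$ mistakes. This takes time $n^c$, where $c$ depends only on the scheme and the learner.

By (i), the points are distinct with probability $1-o(1)$. If they are distinct and $G$ is random, each prediction is wrong with probability $1/2$ independently of the past. So a random $G$ is accepted with probability $1-o(1)$. By (iii), the same holds for $G=F_K$.

By (ii) and (2), with probability $1-o(1)$ the string $\pi$ is admissible and all the labels are those of $L_{\pi,K}$. Conditioned on this event, the expected number of mistakes is at least $(1-o(1))T/3$. Now fix $\pi$, $K$ and the points by averaging. □

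Given $\pi$, the examples in this proof are independent draws from one efficiently samplable distribution. The hardness therefore owes nothing to an adversarial ordering.

## 6. Lists of fixed depth

**Theorem 6.1.** *If one-way functions exist, then there is an easy class $C$ with the following property. For every $t\ge1$, every $\varepsilon>0$ and every polynomial time learner, there are arbitrarily large $m$ and $k$, and $n\le(mk)^{4t}$, for which the learner makes at least*

$$(mk)^{t-\varepsilon}$$

*mistakes in expectation on some list over $(C,R_1)$. The list has at most $m$ rules, at most $k$ relevant variables in each leaf, and depth at most $t$ on a subdomain containing the examples.*

The key will select $q$ rare events, called flags, from a large public family. A cell records which of the selected flags fire. On any large set of points almost every flag in the family fires somewhere. If the points share a cell, however, nearly all the selected flags stay silent. A list-recoverable code turns this information into the key. We use the code of Parvaresh and Vardy (2005) and follow the analysis of Guruswami, Umans and Vadhan (2009).

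**Proof:** We construct a scheme and take $C$ to be its leaf class.

*Parameters.* Take integers $t\ge1$, $v\ge5$ and $\lambda$, and put $\mu=4v-1$. Let $q$ be the least power of two that is at least $(4\mu\lambda)^\mu$. Set

$$g=q^v,\qquad M=gq^3,\qquad n=q^{4vt},\qquad\ell=2t\log g.$$

We require $\ell\le\lambda$ and $2t\le q$. For fixed $t$ and $v$, both hold for all large $\lambda$.

The string $\pi$ records the parameters, representations of the fields used below, and an irreducible polynomial $E$ of degree $\lambda$ over $\mathbb F_q$. It is padded to length $M$. Every such string is admissible.

*Flags.* Identify $U$ with the polynomials of degree less than $t$ over $\mathbb F_{g^2}$. There is one *flag* for each pair $(y,\sigma)\in\mathbb F_q\times\mathbb F_q^\mu$. Read $\sigma$ as a triple $(\alpha',\gamma,\beta)$, with $\alpha'\in\mathbb F_q^{2v-1}$ and $\gamma,\beta\in\mathbb F_g$. Read $\alpha=(y,\alpha')$ as an element of $\mathbb F_{g^2}$, and write $u(\alpha)$ as a pair $(a_0,a_1)\in\mathbb F_g^2$. The flag *fires* on $u$ if

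$$a_0+\gamma a_1=\beta.$$

Flags with distinct $y$ have distinct $\alpha$. Hence any $t$ such flags fire independently on a uniform $u$, each with probability $1/g$.

Now fix $y$ and $M$ distinct points, and choose $\sigma$ uniformly. Let $Z$ count the points on which $(y,\sigma)$ fires. Since $\beta$ is uniform, $\mathbb EZ=M/g=q^3$.

Two distinct points agree at fewer than $t$ of the $g^2/q$ possible values of $\alpha$. Where they disagree, at most one $\gamma$ gives them the same value of $a_0+\gamma a_1$. So the flag fires on both with probability at most $g^{-2}(1+tq/g)$. By Chebyshev's inequality,

$$\Pr[Z=0]\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac1{q^3}+\frac{tq}{g}\le\frac2{q^3}.\tag{3}$$

*Tests and cells.* Put $\eta=\lfloor q/(2\mu\lambda)\rfloor$. Then $\eta^\mu\ge(q/(4\mu\lambda))^\mu\ge q^{\mu-1}$.

Given $K$, let $p_0\in\mathbb F_q[Y]$ have the bits of $K$ as its coefficients. Define

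$$p_i=p_0^{\eta^i}\bmod E,\qquad\sigma_K(y)=\bigl(p_0(y),\ldots,p_{\mu-1}(y)\bigr).$$

Let $S_K(u)$ be the set of $y$ for which the flag $(y,\sigma_K(y))$ fires on $u$.

The tests are all conjunctions of fewer than $t$ flags, including the empty conjunction. There are at most $2q^{4v(t-1)}$ of them, so $|\pi|+\ell+s\le n$.

The sequence for $K$ has one test for each $S\subseteq\mathbb F_q$ with $|S|<t$, arranged by decreasing size of $S$. This test is the conjunction of the flags $(y,\sigma_K(y))$ for $y\in S$, and its cell is

$$\Gamma_S(K)=\{u:S_K(u)=S\}.$$

There are at most $q^t$ such sets $S$. The test for $S$ holds exactly when $S\subseteq S_K(u)$, which gives (a). Condition (b) is immediate.

Group the rules into $t$ tiers by the size of $S$. If $|S_K(u)|<t$, then the first tier containing a rule that applies to $x_\pi(u)$ contains just one. If $|S_K(u)|\ge t$, then all the leaves vanish at $x_\pi(u)$. Thus $L_{\pi,K}$ has depth at most $t$ on $X_\pi$.

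*Recovering the key.* Given $M$ distinct points, compute the set $W$ of those $\sigma$ for which some flag $(y,\sigma)$ fires on none of them. By (3),

$$|W|\le2q^{\mu-2}<\eta^\mu.$$

By linear algebra, find a nonzero $Q\in\mathbb F_q[Z_0,\ldots,Z_{\mu-1}]$, of degree less than $\eta$ in each variable, that vanishes on $W$.

Suppose that all the points lie in $\Gamma_S(K)$. Then $\sigma_K(y)\in W$ for every $y\notin S$, and there are more than $q/2$ such $y$. The polynomial $Q(p_0(Y),\ldots,p_{\mu-1}(Y))$ vanishes at all of them and has degree less than $\mu\eta\lambda\le q/2$. It is therefore zero. Reducing modulo $E$ shows that $p_0$ is a root, in the field $\mathbb F_q[Y]/(E)$, of

$$Q^*(Z)=Q\bigl(Z,Z^\eta,\ldots,Z^{\eta^{\mu-1}}\bigr).$$

Distinct monomials of $Q$ give distinct powers of $Z$. So $Q^*$ is nonzero, and its degree is less than $\eta^\mu\le n$. In characteristic two its roots can be found deterministically in polynomial time (Berlekamp, 1970). This proves (c), with a polynomial independent of $t$ and $v$. By Lemma 5.1, $C$ is easy.

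*Counting mistakes.* Fix $t$ and $\varepsilon$, and fix $v\ge\max\{5,(t+2)^2/\varepsilon\}$. Then $n$ is polynomial in $\lambda$, so (iii) of Lemma 5.2 holds. The irreducible polynomials in $\pi$ can be found by random trial.

Take $T=q^{vt-t-1}$, which satisfies (i). For every key, a uniform point lies outside all the cells with probability at most $\binom qtg^{-t}\le q^{t-vt}$. So all $T$ points lie in cells except with probability $1/q$, and (ii) holds.

The learner therefore makes at least $q^{vt-t-1}/4$ expected mistakes on some $L_{\pi,K}$. We may take $q^t$ as the bound $m$ and $2q^{v+3}$ as the bound $k$. Then $n\le(mk)^{4t}$. The choice of $v$ gives

$$vt-t-1>(t-\varepsilon)(v+t+3),$$

and the theorem follows for large $\lambda$. □

The subdomain is needed only because the conditions are single variables. If the tests themselves are used as projections, computed from the prefix $\pi u$ of the example, then the same lists have depth at most $t$ on all of $X_n$.

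An easy class satisfies the hypothesis of Theorem 4.1 with $\kappa=3k$. The two theorems together therefore determine the exponent.

**Corollary 6.2.** *Assume that one-way functions exist, and let $C$ be as in Theorem 6.1. For each $t$, the infimum of the exponents $a$ such that lists of depth $t$ over $(C,R_1)$ can be learned in polynomial time with $(mk)^a(\log n)^{O(1)}$ mistakes is exactly $t$. In particular, lists over $(C,R_1)$ are not attribute-efficiently learnable in the strong sense.* □

It also follows that sequential structures cannot in general be replaced by flatter ones of comparable size, even if both the leaves and the projections are redesigned.

**Corollary 6.3.** *In the same setting, suppose that every list of depth $t$ over $(C,R_1)$ agrees on its subdomain with a list of depth $t'$ over some fixed pair $(C',R')$, where $|R'|$ is polynomial in $n$. Suppose that the new list has at most $(mk)^{a}$ rules, and that one deterministic polynomial time algorithm learns each of its leaves with $(mk)^{a'}\log n$ mistakes, where $a,a'\ge0$. Then $a+a'\ge t/t'$.*

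**Proof:** Algorithm Z over $(C',R')$ learns the original lists with $(mk)^{(a+a')t'+o(1)}\log n$ mistakes. Apply Corollary 6.2. □

## 7. Lists of polylogarithmic length

In the preceding construction the number of rules grows exponentially with the depth. A different geometry gives lists that are short and very deep.

**Theorem 7.1.** *If an exponentially secure pseudorandom function exists, then there is an easy class $C$ with the following property. For every polynomial time learner there is a constant $a$ such that, for infinitely many $n$, the learner makes at least $n^{1/a}$ mistakes in expectation on some list over $(C,R_1)$ that has at most $(\log n)^a$ rules and at most $(\log n)^a$ relevant variables.*

In terms of the number $k$ of relevant variables, this is a lower bound of $2^{k^{\Omega(1)}}$.

The key will be a matrix with $D$ rows. Each condition depends on just one linear combination of the rows, so that all possible conditions can be enumerated in much less time than all possible keys. The order of the conditions nevertheless makes each cell constrain all $D$ rows. This uses the strict convexity of the sphere, in the spirit of Behrend (1946). We also use a random subspace-evasive set, as in list decoding (Guruswami, 2011).

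**Proof:** Again $C$ is the leaf class of a scheme.

*Parameters.* Let $D$ and $d\ge16D$ be powers of two, and put $V=\{0,\ldots,d-1\}^d$. Set

$$\lambda=Dd\log d,\qquad\ell=\frac{d\log d}{4D},\qquad M=2d,\qquad m=d^{3D},\qquad n=d^{6d}.$$

A key is a matrix $K$ with $D$ rows, each in $V$.

Identify $V$ with the field of $d^d$ elements, and $U$ with a subset of that field. The string $\pi$ records the parameters, the field, and the $2d$ coefficients of a polynomial $h$ of degree less than $2d$ over it. Thus $M\le|\pi|=O(d^2\log d)$. The field serves only to define the map $h:U\to V$. All other arithmetic is over the reals.

Call $\pi$ admissible if the images under $h$ of any $2d$ distinct points have an affine span of dimension greater than $d-d/D$.

We shall twice use the fact that an affine subspace of dimension $j$ contains at most $d^j$ members of $V$. This holds because the subspace projects injectively onto some $j$ coordinates.

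*A random $h$ is admissible.* Fix $2d$ distinct points. Their images are independent and uniform in $V$. If the images span dimension at most $d-d/D$, then at least $d$ of them lie in the affine span of their predecessors, and that span also has dimension at most $d-d/D$. Given the predecessors, each such event has probability at most $d^{-d/D}$.

There are at most $4^d$ choices for the positions of $d$ such images, and at most $|U|^{2d}=d^{d^2/(2D)}$ choices of the points. So $\pi$ fails to be admissible with probability at most

$$d^{d^2/(2D)}\cdot4^d\cdot d^{-d^2/D}=o(1).$$

*Tests and cells.* The tests are the equations

$$\langle w,h(u)\rangle=\theta,\qquad w\in\{0,\ldots,d^5-1\}^d,\quad\theta\in\{0,\ldots,d^7-1\}.$$

There are $s=d^{5d+7}$ of them, so $|\pi|+\ell+s\le n$.

The sequence for $K$ has one test for each $z\in\{0,\ldots,d^3-1\}^D$, arranged by decreasing Euclidean norm, with ties broken lexicographically. The test for $z$ has $w=K^{\mathsf T}z$ and $\theta=\|z\|^2$, both of which are in range. Its cell is

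$$\Gamma_z(K)=\{u:Kh(u)=z\}.$$

These cells partition $U$.

Let $y=Kh(u)$. The test for $z$ says that $\langle z,y\rangle=\|z\|^2$. It holds for $z=y$. Whenever it holds, we have

$$\|y\|^2=\|z\|^2+\|y-z\|^2.$$

Hence any other $z$ whose test holds has smaller norm than $y$, and comes later in the sequence. This proves (a), and (b) is immediate.

*Recovering the key.* Suppose that distinct points $u_1,\ldots,u_{2d}$ lie in one cell of $K$. Then every row of $K$ is orthogonal to all the differences $h(u_j)-h(u_1)$. By admissibility, the vectors orthogonal to these differences form a subspace of dimension less than $d/D$. This subspace contains at most $d^{d/D}$ members of $V$, and we find them by trying all $d^d\le n$ members. We then list all matrices with rows among them. There are at most $(d^{d/D})^D\le n$ such matrices.

This proves (c), with a polynomial independent of $D$. By Lemma 5.1, $C$ is easy.

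*Counting mistakes.* Let $F$ be secure against time $2^{\delta\lambda}$. Given the learner, let $c$ be the constant of Lemma 5.2, which does not depend on $D$. Fix a power of two $D\ge6c/\delta$, and let $d$ grow. Since $\lambda=(D/6)\log n$, we have $n^c\le2^{\delta\lambda}$, which is (iii).

Take $T=\lfloor|U|^{1/3}\rfloor=\lfloor n^{1/(72D)}\rfloor$. Then (i) holds. So does (ii), since the cells cover $U$ and a random $h$ is admissible with probability $1-o(1)$.

For large $d$, the learner thus makes at least $T/4\ge n^{1/(73D)}$ expected mistakes on some $L_{\pi,K}$. The numbers of rules and of relevant variables in this list are at most

$$d^{3D}+O(d^2\log d)\le(\log n)^{3D}.$$

Take $a=73D$. □

## 8. Conclusion

For arbitrary learnable leaves, and assuming one-way functions, the cost of priority among rules is one factor of $(mk)^{1+o(1)}$ per level. Algorithm Z achieves this cost with a single logarithm in the number of attributes, and no polynomial time algorithm does better. Valiant's projective disjunctions form the first level of this hierarchy. His composition theorem extends to every fixed depth and fails for unbounded depth, which supports his preference for shallow representations.

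Two limits of these results should be kept in view. First, they concern composition in general, and particular leaf classes may behave better. It would be interesting to know whether parities at the leaves already force the exponent $t$. Second, for unbounded depth a gap remains between the upper bound $2^{O(m\log2\kappa)}\log n$ and the stretched exponential lower bound, whose exponent depends on the running time of the learner.

## References

Auer, P., & Long, P. M. (1999). Structural results about on-line learning models with and without queries. *Machine Learning*, *36*, 147–181.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. National Academy of Sciences*, *32*, 331–332.

Beigel, R. (1994). Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, *4*, 339–349.

Berlekamp, E. R. (1970). Factoring polynomials over large finite fields. *Mathematics of Computation*, *24*, 713–735.

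Blum, A. (1992). Learning Boolean functions in an infinite attribute space. *Machine Learning*, *9*, 373–386.

Blum, A. (1997). Empirical support for Winnow and Weighted-Majority algorithms: Results on a calendar scheduling domain. *Machine Learning*, *26*, 5–23.

Bshouty, N. H., Tamon, C., & Wilson, D. K. (1996). On learning width two branching programs. *Proc. 9th Conference on Computational Learning Theory* (pp. 224–227).

Cesa-Bianchi, N., Freund, Y., Helmbold, D. P., & Warmuth, M. K. (1996). On-line prediction and conversion strategies. *Machine Learning*, *25*, 71–110.

Decatur, S. E., Goldreich, O., & Ron, D. (1999). Computational sample complexity. *SIAM Journal on Computing*, *29*, 854–879.

Dhagat, A., & Hellerstein, L. (1994). PAC learning with irrelevant attributes. *Proc. 35th IEEE Symposium on Foundations of Computer Science* (pp. 64–74).

Freund, Y., Schapire, R. E., Singer, Y., & Warmuth, M. K. (1997). Using and combining predictors that specialize. *Proc. 29th ACM Symposium on Theory of Computing* (pp. 334–343).

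Goldreich, O., Goldwasser, S., & Micali, S. (1986). How to construct random functions. *Journal of the ACM*, *33*, 792–807.

Guruswami, V. (2011). Linear-algebraic list decoding of folded Reed–Solomon codes. *Proc. 26th IEEE Conference on Computational Complexity* (pp. 77–85).

Guruswami, V., Umans, C., & Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, *56*(4), Article 20.

Håstad, J., Impagliazzo, R., Levin, L. A., & Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, *28*, 1364–1396.

Klivans, A. R., & Servedio, R. A. (2006). Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, *7*, 587–602.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, *2*, 285–318.

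Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, *108*, 212–261.

Nevo, Z., & El-Yaniv, R. (2002). On online learning of decision lists. *Journal of Machine Learning Research*, *3*, 271–301.

Parvaresh, F., & Vardy, A. (2005). Correcting errors beyond the Guruswami–Sudan radius in polynomial time. *Proc. 46th IEEE Symposium on Foundations of Computer Science* (pp. 285–294).

Podolskii, V., & Proskurin, N. V. (2022). Polynomial threshold functions for decision lists. arXiv:2207.09371.

Rivest, R. L. (1987). Learning decision lists. *Machine Learning*, *2*, 229–246.

Servedio, R. A. (2000). Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences*, *60*, 161–178.

Servedio, R. A., Tan, L.-Y., & Thaler, J. (2012). Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *Proc. 25th Conference on Learning Theory* (pp. 14.1–14.19).

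Valiant, L. G. (1999). Projection learning. *Machine Learning*, *37*, 115–130.
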